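# A Short Proof for Zeroth-Order Minimax Optimization: Complexity without Tracking the Maximizer

Claude

*Autonomous unpublished manuscript*

## Abstract

An, Liu, Shang and Liu proposed the zeroth-order (ZO) algorithm ZO-GDEGA for nonconvex-concave (NC-C) minimax problems. They state query complexities of $\mathcal O(d\epsilon^{-6})$ in the deterministic setting and $\mathcal O(d_x\epsilon^{-6}+d_y\epsilon^{-8})$ in the stochastic setting. Known proofs for methods of this type show that the dual iterate follows a moving maximizer. We replace that argument by one convexity inequality for a moving average of the primal iterates, which appears only in the proof.

The stochastic theorem follows under weaker assumptions. The deterministic theorem is false as printed, and we give a counterexample. It holds with all of its hypotheses and parameters once the dual sampling directions are orthonormal rather than independent. With a larger primal step, the same proof gives $\mathcal O(d\epsilon^{-4})$ and $\mathcal O(d_x\epsilon^{-4}+d_y\epsilon^{-6})$.

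## 1 Introduction

The subject of this paper is the regularized problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\{\Psi(x,y)=g(x)+f(x,y)-h(y)\},\tag{1}$$

where $g$ and $h$ are convex, and $f$ is smooth, concave in $y$, and accessible only through its values. The goal is an $\epsilon$-stationary point of $\psi(x)=\sup_y\Psi(x,y)$.

An et al. [1] introduced ZO gradient descent extragradient ascent (ZO-GDEGA) for this task. Their main result is the NC-C bound [1, Theorem 3], with its stochastic counterpart [1, Theorem 4]. Following Lin, Jin and Jordan [13], they prove a descent inequality whose error is the gap $\psi(x_t)-\Psi(x_t,z_t)$ at the dual iterate $z_t$. The difficult part is to bound this gap while $x_t$ moves. **Two questions motivate this paper:**

- Can the complexity bounds be proved without bounding the gap?
- Which properties of the ZO estimators do the bounds require?

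**Table 1:** Query complexity of ZO-GDEGA for NC-C problems, with $d=d_x+d_y$. "Lip." indicates whether $f$ is assumed Lipschitz in $x$.

| Setting | Result | Directions | Lip. | Complexity |
|---|---|---|---|---|
| Deterministic | [1, Theorem 3] | independent | yes | $\mathcal O(d\epsilon^{-6})$, but see Proposition 1 |
| | Theorem 2(a) | orthonormal in $y$ | yes | $\mathcal O(d\epsilon^{-4})$ |
| | Theorem 2(b) | orthonormal in $x$ and $y$ | no | $\mathcal O(d\epsilon^{-4})$ |
| | Theorem 2(c), bounded $\nabla_yf$ | independent | yes | $\mathcal O(d\epsilon^{-6})$ |
| Stochastic | [1, Theorem 4] | independent | yes | $\mathcal O(d_x\epsilon^{-6}+d_y\epsilon^{-8})$ |
| | Theorem 3 | independent | no | $\mathcal O(d_x\epsilon^{-4}+d_y\epsilon^{-6})$ |

**Our contributions.**

- We prove one bound (Theorem 1) that covers both settings. Beyond the standard one-step inequalities, it needs only a short averaging lemma and a telescoping sum.
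- We show that [1, Theorem 3] cannot be proved literally, because its constant dual step is incompatible with independent directions. We give two repairs. Theorem 2(a) keeps every hypothesis and parameter and changes only the joint law of the dual directions. Theorem 2(c) keeps the estimators, reduces the dual step, and assumes that $\nabla_yf$ is bounded.
- We recover the rates of [1] with a primal step of order $\epsilon^4$. When the dual step is constant, the proof also allows a primal step of order $\epsilon^2$, which saves a factor $\epsilon^{-2}$.

All statements about [1] refer to its main text, and none of its lemmas is used. Its by-product for strongly concave problems is not treated here.

## 2 Preliminaries and Related Work

### 2.1 Notations

Norms are Euclidean. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. It is $\ell$-weakly convex if adding $\frac\ell2\|\cdot\|^2$ makes it convex.

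For a proper, closed, convex $\phi$, let $\mathrm{prox}^\phi_\eta(x)=\arg\min_u\{\phi(u)+\frac1{2\eta}\|u-x\|^2\}$. If $p=\mathrm{prox}^\phi_\eta(x-\eta a)$, then $(x-p)/\eta-a\in\partial\phi(p)$. This is the three-point inequality

$$\phi(p)-\phi(u)+\langle a,p-u\rangle\le\frac{\|u-x\|^2-\|u-p\|^2-\|p-x\|^2}{2\eta},\qquad u\in\operatorname{dom}\phi.\tag{2}$$

### 2.2 Related Work

**Proofs that control the gap.** The bounds $\mathcal O(\epsilon^{-6})$ and $\mathcal O(\epsilon^{-8})$ for deterministic and stochastic gradient descent ascent (GDA) are due to [13]. That proof was streamlined in [14] and extended to regularizers in [3] and to extragradient methods in [15]. These are the closest earlier proofs, and the simplest we know. They freeze a maximizer over a block of iterations and bound the resulting drift. The recent compositional analysis [19] also controls the gap and obtains the same exponents.

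**Upper and lower bounds.** Other algorithms are known to be faster than these bounds. Smoothed GDA takes $\mathcal O(\epsilon^{-4})$ iterations [18, 12], and the single-loop method of [20] has leading order $\epsilon^{-3}$. The stochastic methods of [21, 17] use $\mathcal O(\epsilon^{-6})$ samples. Our improved rates concern the plain update rules of [1]. They do not conflict with the $\Omega(\epsilon^{-6})$ bounds of [15], which are for the step sizes chosen there. For strongly concave problems, the local analysis [11] had already shown that the usual step-size ratio is conservative.

**Borrowed ideas.** Comparison with the proximal point is due to Davis and Drusvyatskiy [4]. Lemma 2 is the stochastic mirror-prox estimate [9], with the auxiliary sequence of [16]. Passing from regret to an averaged point is classical [7], and discounted versions appear in nonconvex minimization [2]. Our moving average obeys the same recursion as the proximal center of Smoothed GDA [18], where it is part of the algorithm.

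Orthogonal directions are studied in [10, 5]. The persistent variance of random-direction estimators under constraints is discussed in [8]. What we believe to be new is Lemma 3 and its use with two comparison points.

## 3 ZO-GDEGA for NC-C Problems

The following assumption is in force throughout.

**Assumption 1.** *The function $f$ is $\ell$-smooth and concave in $y$. The functions $g$ and $h$ are proper, closed and convex. The set $Y=\operatorname{dom}h$ has diameter at most $D$, and $\inf\psi>-\infty$.*

This is [1, Assumptions 1 and 2] without the requirement that $g$ be Lipschitz or an indicator. We state the usual lower bound on $\psi$ explicitly, since a nonconstant linear $\psi$ has no nearly stationary points.

### 3.1 ZO-GDEGA in the Deterministic Setting

**ZO gradient estimators.** For directions $u_i$ and $v_i$, each uniform on its unit sphere, let

$$\hat\nabla_xf(x,y)=\frac{d_x}{q_1}\sum_{i=1}^{q_1}\frac{f(x+\mu_1u_i,y)-f(x,y)}{\mu_1}u_i,\qquad \hat\nabla_yf(x,y)=\frac{d_y}{q_2}\sum_{i=1}^{q_2}\frac{f(x,y+\mu_2v_i)-f(x,y)}{\mu_2}v_i.$$

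In [1] the directions are *independent*. We call them *orthonormal* if they are the columns of a uniformly random orthogonal matrix. Every call uses fresh randomness.

**Algorithm 1** (ZO-GDEGA [1], NC-C case). Choose $x_0\in\operatorname{dom}g$ and $z_0=y_0\in Y$. For $t=0,1,\dots$, compute in order

$$\begin{aligned}
a_t&=\hat\nabla_xf(x_t,z_t),& x_{t+1}&=\mathrm{prox}^g_{\eta_x}(x_t-\eta_xa_t),\\
b_{t+1}&=\hat\nabla_yf(x_t,y_t),& z_{t+1}&=\mathrm{prox}^h_{\eta_y}(y_t+\eta_yb_{t+1}),\\
c_{t+1}&=\hat\nabla_yf(x_{t+1},z_{t+1}),& y_{t+1}&=\mathrm{prox}^h_{\eta_y}(y_t+\eta_yc_{t+1}).
\end{aligned}$$

After $T$ iterations, return a uniformly chosen primal iterate.

Let $f_{\mu_1}$ be the average of $f$ over the ball of radius $\mu_1$ in $x$, and let $f_{\mu_2}$ be its average over the ball of radius $\mu_2$ in $y$. Both are $\ell$-smooth and concave in $y$. Taylor's inequality gives

$$|f_{\mu_i}-f|\le\ell\mu_i^2/2.\tag{3}$$

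The smoothing identity of [6] says that $\mathbb E\hat\nabla_xf=\nabla_xf_{\mu_1}$ and $\mathbb E\hat\nabla_yf=\nabla_yf_{\mu_2}$. It needs only that each direction is uniform. Hence each of the errors

$$\alpha_t=a_t-\nabla_xf_{\mu_1}(x_t,z_t),\quad \beta_t=b_t-\nabla_yf_{\mu_2}(x_{t-1},y_{t-1}),\quad \gamma_t=c_t-\nabla_yf_{\mu_2}(x_t,z_t)$$

has mean zero given all earlier calls. The next assumption is [1, Assumption 5]. We use it only to bound the variance of $a_t$.

**Assumption 2** (Continuity). *For every $y\in Y$, the function $f(\cdot,y)$ is $G$-Lipschitz.*

### 3.2 ZO-GDEGA in the Stochastic Setting

Here $f(x,y)=\mathbb E_\xi f(x,y;\xi)$. Each difference quotient uses its own independent direction and sample, so $q_1$ and $q_2$ are the batch sizes. The updates are unchanged, and the errors still have conditional mean zero.

**Assumption 3.** *With batch size one, the primal and dual estimators have variances at most $d_x\sigma^2$ and $d_y\sigma^2$.*

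This is implied by [1, Assumption 3], which bounds both variances by $\sigma^2$.

## 4 Theoretical Analysis

### 4.1 Termination Criterion

For $v\in Y$, the function $\Psi(\cdot,v)$ is closed and $\ell$-weakly convex, and hence so is $\psi$. Moreover, $\psi$ is finite on $\operatorname{dom}g$, because $Y$ is bounded and $h$ has an affine minorant. For such a function, the Moreau envelope

$$\psi_{1/2\ell}(x)=\min_u\{\psi(u)+\ell\|u-x\|^2\}$$

has a unique minimizer $\bar x$, and $\nabla\psi_{1/2\ell}(x)=2\ell(x-\bar x)$ [4]. As in [1, Theorem 3], the algorithm *finds an $\epsilon$-stationary point* if

$$\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla\psi_{1/2\ell}(x_t)\|\le\epsilon.\tag{4}$$

### 4.2 Complexity Analysis for NC-C Problems

Put $\Delta=\psi(x_0)-\inf\psi$ and $\Delta_0=\psi(x_0)-\Psi(x_0,y_0)$.

**Proof sketch.** Let $P_t=\Psi(x_{t+1},z_t)$, and let $w_t$ be an exponential moving average of the primal iterates. Up to telescoping terms and small errors, three inequalities hold:

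$$\begin{aligned}
\psi(w_t)-P_t&\lesssim\ell\|x_t-w_t\|^2&&\text{(ascent step and weak convexity)},\\
P_t-\psi(w_t)&\lesssim-\tfrac72\ell\|x_t-w_t\|^2&&\text{(descent step, compared with }w_t),\\
P_t-\psi(w_t)&\lesssim\ell\|x_t-w_t\|^2-\tfrac1{8\ell}\|\nabla\psi_{1/2\ell}(x_t)\|^2&&\text{(descent step, compared with }\bar x_t).
\end{aligned}$$

Adding twice the first to the other two bounds the gradient. The Appendix gives complete proofs of all statements.

**Theorem 1.** *Suppose that $\eta_x\le1/(12\ell)$ and $\eta_y\le1/(\sqrt3\ell)$. Suppose also that $\mathbb E\|\alpha_t\|^2\le\sigma_x^2$ and $\mathbb E\|\beta_t\|^2,\mathbb E\|\gamma_t\|^2\le\sigma_y^2$ for all $t$. Then*

$$\begin{aligned}
\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla\psi_{1/2\ell}(x_t)\|^2\le{}&\frac{8\Delta/\eta_x+16\ell(\Delta_0+D^2/\eta_y)}{T+1}\\
&+16\ell\Big(6\ell D^2\frac{\eta_x}{\eta_y}+\eta_x\sigma_x^2+4\eta_y\sigma_y^2+\ell\mu_1^2+\ell\mu_2^2\Big).
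\end{aligned}\tag{5}$$

For the complexity results, let $0<\epsilon\le1$ and choose

$$\mu_1^2\le\frac{c\epsilon^2}{d_x},\qquad\mu_2^2\le\frac{c\epsilon^2}{d_y},\qquad\eta_x\le c\epsilon^2\eta_y,\qquad T=\Big\lceil\frac1{c\eta_x\epsilon^2}\Big\rceil.\tag{6}$$

Here $c>0$ is sufficiently small in terms of $\Delta$, $\Delta_0$ and the constants in the hypotheses. It does not depend on $\epsilon$, $d_x$ or $d_y$.

**Deterministic Setting.** Under Assumptions 1 and 2, with $g$ Lipschitz or an indicator, [1, Theorem 3] asserts (4) for independent directions and the parameters

$$q_1=d_x,\quad q_2=d_y,\quad\eta_y=\tfrac1{\sqrt3\ell},\quad\eta_x=\mathcal O(\epsilon^4),\quad\mu_1=\mathcal O\big(\tfrac\epsilon{\sqrt{d_x}}\big),\quad\mu_2=\mathcal O\big(\tfrac\epsilon{\sqrt{d_y}}\big).$$

For this choice, the term $\eta_y\sigma_y^2$ in (5) need not be small, and the algorithm can indeed fail.

**Proposition 1.** *There is an instance satisfying Assumptions 1 and 2, with $d_x=1$, $d_y=2$ and $g,h$ indicators of boxes, and a starting point, with the following property. For independent directions, $q_1=d_x$, $q_2=d_y$ and $\eta_y=1/(\sqrt3\ell)$, the left side of (4) is at least $1/4$ for all $T$, all $\mu_1,\mu_2>0$ and all $0<\eta_x\le1/9$.*

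**Theorem 2.** *Let $q_1=d_x$ and $q_2=d_y$, and assume (6). Deterministic ZO-GDEGA satisfies (4) in each of the following cases.*

*(a) Assumption 2 holds, the primal directions are independent, the dual directions are orthonormal, and $\eta_y=1/(\sqrt3\ell)$.*

*(b) Both sets of directions are orthonormal, and $\eta_y=1/(\sqrt3\ell)$.*

*(c) Assumption 2 holds, all directions are independent, $\|\nabla_yf\|\le M$ on $\operatorname{dom}g\times Y$, and $\eta_y=c\epsilon^2$.*

*In every case, $\eta_x=c^2\epsilon^4$ gives query complexity $\mathcal O(d\epsilon^{-6})$. In cases (a) and (b), $\eta_x=c\epsilon^2\eta_y$ gives $\mathcal O(d\epsilon^{-4})$.*

The bound $M$ in (c) exists whenever $\operatorname{dom}g$ is bounded.

**Stochastic Setting.** Here the estimators of [1] need no change.

**Theorem 3.** *Under Assumption 3, let $q_1=d_x$, $q_2=\lceil d_y/(c\epsilon^2)\rceil$ and $\eta_y=1/(\sqrt3\ell)$, and assume (6). Then stochastic ZO-GDEGA satisfies (4). Its query complexity is $\mathcal O(d_x\epsilon^{-6}+d_y\epsilon^{-8})$ for $\eta_x=c^2\epsilon^4$, and $\mathcal O(d_x\epsilon^{-4}+d_y\epsilon^{-6})$ for $\eta_x=c\epsilon^2\eta_y$. The first two conditions in (6) may be relaxed to $\mu_1^2,\mu_2^2\le c\epsilon^2$.*

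### 4.3 Advantages over Existing Proofs

- ***Fewer steps.*** Like the proofs in [13, 14, 3, 15], ours starts from one-step inequalities for the two players. Those proofs then bound the drift of $x_t$, compare maximizers at different times, sum over blocks, and optimize the block length. Here these steps are replaced by Lemma 3 and a second substitution in Lemma 1. No maximizer is selected, and Danskin's theorem is not needed.
- ***One argument for all cases.*** To dispense with Assumption 2, [1, Theorem 2] regularizes the problem and invokes a separate strongly concave analysis. Theorems 2(b) and 3 dispense with it directly.

## 5 Conclusions and Future Work

Comparing the iterates with their own moving average gives a short analysis of ZO-GDEGA. It proves the stochastic theorem of [1] and a corrected deterministic theorem, and it improves both rates. We leave open whether independent directions can attain $\mathcal O(d\epsilon^{-6})$ in the deterministic setting when $\nabla_yf$ is unbounded.

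## References

[1] W. An, Y. Liu, F. Shang, and H. Liu. Robust and faster zeroth-order minimax optimization: Complexity and applications. *NeurIPS*, 2024.

[2] K. Ahn and A. Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. *NeurIPS*, 2024.

[3] R. I. Boţ and A. Böhm. Alternating proximal-gradient steps for (stochastic) nonconvex-concave minimax problems. *SIAM J. Optim.*, 33(3), 2023.

[4] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29(1), 2019.

[5] Y. Feng and T. Wang. Stochastic zeroth order gradient and Hessian estimators: Variance reduction and refined bias bounds. arXiv:2205.14737.

[6] A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

[7] Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. *Games Econom. Behav.*, 29, 1999.

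[8] R. Jin, Y. Zhou, Y. Tang, J. Song, and S. Gao. Query-efficient zeroth-order algorithms for nonconvex constrained optimization. arXiv:2510.19165.

[9] A. Juditsky, A. Nemirovski, and C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems*, 1(1), 2011.

[10] D. Kozak, C. Molinari, L. Rosasco, L. Tenorio, and S. Villa. Zeroth order optimization with orthogonal random directions. arXiv:2107.03941.

[11] H. Li, F. Farnia, S. Das, and A. Jadbabaie. On convergence of gradient descent ascent: A tight local analysis. *ICML*, 2022.

[12] J. Li, M. Nagarajan, S. Pan, and N. Zhang. Smoothing meets perturbation: Unified and tight analysis for nonconvex-concave minimax optimization. arXiv:2602.14185.

[13] T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

[14] T. Lin, C. Jin, and M. I. Jordan. Two-timescale gradient descent ascent algorithms for nonconvex minimax optimization. arXiv:2408.11974.

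[15] P. Mahdavinia, Y. Deng, H. Li, and M. Mahdavi. Tight analysis of extra-gradient and optimistic gradient methods for nonconvex minimax problems. *NeurIPS*, 2022.

[16] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 19(4), 2009.

[17] H. Zhang, M. Zhang, Z. Xu, and Y.-H. Dai. Single-loop stochastic projected damped extragradient methods for nonconvex–(strongly) concave minimax optimization. arXiv:2609.21747.

[18] J. Zhang, P. Xiao, R. Sun, and Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *NeurIPS*, 2020.

[19] M. Zhang, J. Wu, and S. Zheng. Component complexity of proximal descent-ascent for stochastic compositional minimax optimization. arXiv:2612.50714.

[20] M. Zhang, Z. Xu, and A. M.-C. So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex–concave minimax optimization. arXiv:2609.17973.

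[21] X. Zhang, N. S. Aybat, and M. Gürbüzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. *NeurIPS*, 2022.

## Appendix A: Proof of Theorem 1

Write

$$P_t=\Psi(x_{t+1},z_t),\qquad s_t=\|x_{t+1}-x_t\|,\qquad R=D^2/\eta_y.$$

For the analysis we let the recursion continue past iteration $T$. Inequalities written without expectations hold on every sample path.

### A.1 The Two One-Step Inequalities

**Lemma 1** (Descent). *For all $t\ge0$ and $u\in\operatorname{dom}g$,*

$$P_t\le\psi(u)+\frac\ell2\|u-x_t\|^2+\frac{\|u-x_t\|^2-\|u-x_{t+1}\|^2}{2\eta_x}+\langle\alpha_t,u-x_t\rangle+e^x_t,$$

*where $e^x_t=\eta_x\|\alpha_t\|^2+\ell\mu_1^2-\big(\frac1{4\eta_x}-\frac\ell2\big)s_t^2$.*

*Proof.* Expanding $f_{\mu_1}(\cdot,z_t)$ around $x_t$ gives

$$f_{\mu_1}(x_{t+1},z_t)-f_{\mu_1}(u,z_t)\le\langle a_t-\alpha_t,x_{t+1}-u\rangle+\tfrac\ell2\big(s_t^2+\|u-x_t\|^2\big).$$

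Add (2) for the update of $x_{t+1}$, and use $\langle\alpha_t,x_t-x_{t+1}\rangle\le\eta_x\|\alpha_t\|^2+s_t^2/(4\eta_x)$. The claim follows from (3) and $\Psi(u,z_t)\le\psi(u)$. ∎

**Lemma 2** (Ascent). *There are random functions $Q_t:Y\to[0,R]$ and random variables $e^y_t$ such that, for all $t\ge0$ and $v\in Y$,*

$$\Psi(x_{t+1},v)\le P_t+Q_t(v)-Q_{t+1}(v)+e^y_t.\tag{7}$$

*Moreover,*

$$\sum_{t=0}^T\mathbb Ee^y_t\le\Delta_0+\sum_{t=0}^T\mathbb E\big[\ell Ds_t+\ell s_t^2+4\eta_y\sigma_y^2+\ell\mu_2^2\big].\tag{8}$$

*Proof.* The function $f(x_{t+1},\cdot)-f(x_t,\cdot)$ is $\ell s_t$-Lipschitz, so

$$\Psi(x_{t+1},v)-P_t\le\Psi(x_t,v)-\Psi(x_t,z_t)+\ell Ds_t.\tag{9}$$

Let $t\ge1$. Add (2) for $y_t$ with $u=v$ to (2) for $z_t$ with $u=y_t$. Applying Young's inequality to $\langle c_t-b_t,y_t-z_t\rangle$, we obtain

$$h(z_t)-h(v)+\langle c_t,v-z_t\rangle\le\frac{\|v-y_{t-1}\|^2-\|v-y_t\|^2-\|z_t-y_{t-1}\|^2}{2\eta_y}+\frac{\eta_y}2\|c_t-b_t\|^2.$$

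Smoothness gives

$$\|c_t-b_t\|^2\le3\ell^2\big(s_{t-1}^2+\|z_t-y_{t-1}\|^2\big)+3\|\beta_t\|^2+3\|\gamma_t\|^2.$$

Since $3\ell^2\eta_y^2\le1$, the total coefficient of $\|z_t-y_{t-1}\|^2$ is nonpositive, and that of $s_{t-1}^2$ is at most $\ell$. Concavity of $f_{\mu_2}(x_t,\cdot)$ and (3) now yield

$$\begin{aligned}\Psi(x_t,v)-\Psi(x_t,z_t)\le{}&\frac{\|v-y_{t-1}\|^2-\|v-y_t\|^2}{2\eta_y}+\langle\gamma_t,z_t-v\rangle\\&+\ell s_{t-1}^2+\tfrac32\eta_y\big(\|\beta_t\|^2+\|\gamma_t\|^2\big)+\ell\mu_2^2.\end{aligned}\tag{10}$$

To remove $v$ from the noise term, set $\tilde y_0=y_0$, and let $\tilde y_t$ be the projection of $\tilde y_{t-1}-\eta_y\gamma_t$ onto the closure of $Y$. Projection is nonexpansive, so

$$\langle\gamma_t,\tilde y_{t-1}-v\rangle\le\frac{\|v-\tilde y_{t-1}\|^2-\|v-\tilde y_t\|^2}{2\eta_y}+\frac{\eta_y}2\|\gamma_t\|^2.\tag{11}$$

Together, (9)–(11) prove (7) for $t\ge1$ with

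$$\begin{aligned}Q_t(v)&=\big(\|v-y_{t-1}\|^2+\|v-\tilde y_{t-1}\|^2\big)/(2\eta_y),\\ e^y_t&=\ell Ds_t+\ell s_{t-1}^2+2\eta_y\big(\|\beta_t\|^2+\|\gamma_t\|^2\big)+\ell\mu_2^2+\langle\gamma_t,z_t-\tilde y_{t-1}\rangle.\end{aligned}$$

For $t=0$, (9) gives (7) with $Q_0=Q_1$ and $e^y_0=\Delta_0+\ell Ds_0$. Finally, $z_t$ and $\tilde y_{t-1}$ are determined before $c_t$ is drawn. The inner product in $e^y_t$ therefore has mean zero, and (8) follows. ∎

### A.2 The Averaging Lemma

Let $\theta=4\ell\eta_x\le1/3$, and define

$$w_0=x_0,\qquad w_{t+1}=(1-\theta)w_t+\theta x_{t+1},\qquad r_t=\|x_t-w_t\|^2.$$

Then $w_t\in\operatorname{dom}g$ and $\|x_{t+1}-w_t\|^2=r_{t+1}/(1-\theta)^2$. Define also

$$U_t=\sup_{v\in Y}\{\Psi(w_t,v)+\theta Q_t(v)\},\qquad\text{so that}\qquad\psi(w_t)\le U_t\le\psi(w_t)+\theta R.$$

**Lemma 3** (Averaging). *For all $t\ge0$,*

$$\psi(w_t)-P_t\le\frac{U_t-U_{t+1}}\theta+\ell r_{t+1}+\theta R+e^y_t.\tag{12}$$

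*Proof.* Since $\Psi(\cdot,v)$ is $\ell$-weakly convex and $\frac\ell2\theta(1-\theta)\|x_{t+1}-w_t\|^2\le\theta\ell r_{t+1}$,

$$\Psi(w_{t+1},v)\le(1-\theta)\Psi(w_t,v)+\theta\Psi(x_{t+1},v)+\theta\ell r_{t+1}.$$

Insert (7), and use $\theta Q_t\le(1-\theta)\theta Q_t+\theta^2R$:

$$\Psi(w_{t+1},v)+\theta Q_{t+1}(v)\le(1-\theta)U_t+\theta\big(P_t+\ell r_{t+1}+\theta R+e^y_t\big).$$

Take the supremum over $v$, divide by $\theta$, and use $\psi(w_t)\le U_t$. ∎

### A.3 Completion of the Proof

First take $u=w_t$ in Lemma 1. Since $\|x_{t+1}-w_t\|^2\ge(1+2\theta)r_{t+1}$ and $\theta/\eta_x=4\ell$,

$$P_t-\psi(w_t)\le\frac{r_t-r_{t+1}}{2\eta_x}+\frac\ell2r_t-4\ell r_{t+1}+\langle\alpha_t,w_t-x_t\rangle+e^x_t.\tag{13}$$

Next let $m_t=\psi_{1/2\ell}(x_t)$, with minimizer $\bar x_t$. By the definition of the envelope,

$$\psi(\bar x_t)+\ell\|\bar x_t-x_t\|^2=m_t\le\psi(w_t)+\ell r_t,\qquad m_{t+1}\le\psi(\bar x_t)+\ell\|\bar x_t-x_{t+1}\|^2.$$

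Hence Lemma 1 with $u=\bar x_t$ gives

$$P_t-\psi(w_t)\le\frac{m_t-m_{t+1}}{2\ell\eta_x}+\ell r_t-\frac\ell2\|\bar x_t-x_t\|^2+\langle\alpha_t,\bar x_t-x_t\rangle+e^x_t.\tag{14}$$

Add (13), (14) and twice (12). The left sides cancel. With $V_t=m_t+U_t+\ell r_t$, we get

$$\frac{\|\nabla\psi_{1/2\ell}(x_t)\|^2}{8\ell}\le\frac{V_t-V_{t+1}}{2\ell\eta_x}+2\ell(r_t-r_{t+1})+2\big(\theta R+e^x_t+e^y_t\big)+\langle\alpha_t,w_t+\bar x_t-2x_t\rangle.\tag{15}$$

We now sum over $0\le t\le T$ and take expectations. By induction, $x_t$ is square integrable, because proximal maps are nonexpansive and $\nabla f_{\mu_1}$ grows at most linearly. So are $w_t$ and $\bar x_t$, the latter because $\ell\|\bar x_t-x_t\|^2\le\Delta+\ell\|x_0-x_t\|^2$. All three are determined before $a_t$ is drawn, so the last term of (15) has mean zero.

We have $r_0=0$, $V_0\le2\psi(x_0)+\theta R$ and $V_{T+1}\ge2\inf\psi$. The two telescoping terms therefore sum to at most $\Delta/(\ell\eta_x)+2R$.

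By the step-size conditions, the terms involving $s_t$ in $e^x_t$ and (8) add up to

$$\ell Ds_t-\Big(\frac1{4\eta_x}-\frac{3\ell}2\Big)s_t^2\le\ell Ds_t-\frac{s_t^2}{8\eta_x}\le2\eta_x\ell^2D^2\le\frac{\theta R}2.$$

Consequently,

$$\frac1{8\ell}\sum_{t=0}^T\mathbb E\|\nabla\psi_{1/2\ell}(x_t)\|^2\le\frac\Delta{\ell\eta_x}+2R+2\Delta_0+2(T+1)\Big(\frac32\theta R+\eta_x\sigma_x^2+4\eta_y\sigma_y^2+\ell\mu_1^2+\ell\mu_2^2\Big).$$

Since $\frac32\theta R=6\ell D^2\eta_x/\eta_y$, this is (5). ∎

## Appendix B: Proofs of Theorems 2 and 3

Let $C$ denote constants independent of $c\le1$, $\epsilon$ and the dimensions. For small $c$, the step sizes satisfy the conditions of Theorem 1. By (6), the right side of (5) is at most $Cc\epsilon^2$, provided that

$$\sigma_x^2\le C,\qquad\eta_y\sigma_y^2\le Cc\epsilon^2.\tag{16}$$

For the smoothing parameters, this step uses only $\mu_1^2,\mu_2^2\le c\epsilon^2$. For small $c$, the Cauchy–Schwarz inequality then gives (4). The number of queries is $\mathcal O((q_1+q_2)T)$, which yields the stated complexities. It remains to check (16).

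*Proof of Theorem 2.* Let $F$ be $\ell$-smooth on $\mathbb R^n$. For a unit vector $u_i$,

$$\frac{F(x+\mu u_i)-F(x)}\mu=\langle\nabla F(x),u_i\rangle+\rho_i,\qquad|\rho_i|\le\frac{\ell\mu}2.$$

With $n$ directions, the estimator is $\sum_{i=1}^n(\langle\nabla F(x),u_i\rangle+\rho_i)u_i$.

If the directions are orthonormal, it equals $\nabla F(x)+\sum_i\rho_iu_i$, so its variance is at most $n\ell^2\mu^2/4$. If they are independent, its variance is at most

$$n\,\mathbb E\big(\langle\nabla F(x),u_1\rangle+\rho_1\big)^2\le2\|\nabla F(x)\|^2+n\ell^2\mu^2/2.$$

By (6), $n\mu^2\le c\epsilon^2$ for both estimators. Thus we may take $\sigma_x^2=2G^2+\ell^2$ in (a) and (c), and $\sigma_x^2=\ell^2$ in (b). In (a) and (b) we may take $\sigma_y^2=\ell^2c\epsilon^2/4$. In (c) we may take $\sigma_y^2=2M^2+\ell^2$, and there $\eta_y=c\epsilon^2$. Each case satisfies (16). ∎

*Proof of Theorem 3.* By independence and Assumption 3, we may take $\sigma_x^2=d_x\sigma^2/q_1=\sigma^2$ and $\sigma_y^2=d_y\sigma^2/q_2\le c\epsilon^2\sigma^2$. These satisfy (16). ∎

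## Appendix C: Proof of Proposition 1

Superscripts denote coordinates. Let $g$ and $h$ be the indicators of $[1,2]$ and $[-1,1]^2$, and take

$$f(x,y)=x\big(y^{(2)}-\tfrac12\big)+Ky^{(1)},\qquad x_0=2,\qquad y_0=0,$$

with $K>0$ chosen below. The assumptions hold with $\ell=1$ and $G=3/2$. On $[1,2]$ we have $\psi(x)=x/2+K$, so

$$\nabla\psi_{1/2\ell}(x)=\min\{\tfrac12,\,2(x-1)\}\ge\tfrac12(x-1).\tag{17}$$

Since $f$ is affine in each block, the difference quotients are exact directional derivatives for all $\mu_1,\mu_2$. Hence $a_t=z_t^{(2)}-\frac12$. If $v_1,v_2$ are the directions used for $b_t$, then

$$b_t^{(2)}=KS_t+x_{t-1}\sum_{i=1}^2\big(v_i^{(2)}\big)^2\le KS_t+4,\qquad S_t=\sum_{i=1}^2v_i^{(1)}v_i^{(2)}.$$

The law of $S_t$ is symmetric, has no atom, and does not depend on $t$. We can therefore fix $K$ so that the event $\{\eta_yKS_t\le-6\}$ has probability at least $3/8$. On this event $y_{t-1}^{(2)}+\eta_yb_t^{(2)}\le1-6+4=-1$, so $z_t^{(2)}=-1$.

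The event is independent of $x_t$, which is computed before $b_t$ is drawn. Thus

$$\mathbb E[a_t\mid x_t]\le-\tfrac38+\tfrac58-\tfrac12=-\tfrac14.$$

This also holds at $t=0$, where $a_0=-\frac12$.

Put $\delta_t=2-x_t\ge0$. Projection is nonexpansive and $|a_t|\le\frac32$, so

$$\mathbb E\delta_{t+1}^2\le\mathbb E(\delta_t+\eta_xa_t)^2\le\mathbb E\delta_t^2-\tfrac12\eta_x\mathbb E\delta_t+\tfrac94\eta_x^2.$$

Summing from $\delta_0=0$ gives $\frac1{T+1}\sum_{t=0}^T\mathbb E\delta_t\le\frac92\eta_x\le\frac12$. By (17), the left side of (4) is at least $\frac12\big(1-\frac12\big)=\frac14$. ∎
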